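\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{A short proof of the identifiability conditions for isolated loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mapurunga, Gevers and Bazanella determined which choices of excited
and measured nodes on an isolated loop, in a network of known
topology, make the loop generically identifiable. This Letter gives
a short and self-contained proof of their theorem. The unknown
transfer functions are replaced by the responses of the nodes to a
single excitation. In these coordinates, both sufficiency and
necessity are read from one formula.
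\end{abstract}

\section{Introduction}

In the framework of Van den Hof and co-workers \cite{VdH}, a dynamical
network is a directed graph with a signal at each node and a transfer
function on each edge. Whether the transfer functions can be recovered
from data depends on which nodes are excited and which are measured.
This choice is called the excitation and measurement pattern (EMP).

For a loop, the answer was found in stages. Hendrickx, Gevers and
Bazanella \cite{HGB} showed that one measurement is enough when every
node is excited. Bazanella, Gevers and Hendrickx \cite{BGH} allowed
partial excitation as well. They proved that every node must be excited
or measured, and gave two sufficient conditions for loops. Necessary
and sufficient conditions were obtained by Cheng, Shi, Lestas and Van
den Hof \cite{CSLV}, in terms of vertex-disjoint paths, and by
Mapurunga, Gevers and Bazanella \cite{MGB}, in the following form.
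An EMP placed on the nodes of an isolated loop makes it generically
identifiable exactly when every node is excited or measured, and either
some node is both, or the excited nodes are not consecutive.

The proof in \cite{MGB} takes from \cite{BGH} the requirement on every
node and the case of a node that is both excited and measured. For the
remaining part of sufficiency, it computes the loop gain and then
recovers the edges by a recursion with two cases. For necessity, it
counts equations when only one node is excited or only one is measured,
and otherwise examines the input-output matrix row by row. The proof in
\cite{CSLV} also draws on \cite{BGH}, and obtains necessity from an
edge-removal procedure on a bipartite graph.

The contribution of this Letter is a proof that needs no earlier
identifiability result, no recursion and no count of equations. We
take the first column $u$ of the closed-loop transfer matrix as the
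unknown. If the nodes are suitably numbered and each is excited or
measured, the data give $u$ at the measured nodes, and give it up to
one common factor at the excited nodes. The conditions of the theorem
say precisely when that factor appears in the data. When they fail, the
same coordinates produce a second stable network with the same data.

Several ingredients come from earlier work. That one row of the
closed-loop matrix determines a loop is the argument of
\cite[Theorem~4.4]{HGB}, and we use its transpose. Formula
(\ref{eq:T}) below is the path-product formula of \cite{HGB,BGH,MGB}
in other variables. Equation (\ref{eq:cross}) is the quotient that gives
the loop gain in \cite{MGB}. Rescaling the signal at an unused node is a
standard device. The simplification comes from treating the entries of
$u$ as free coordinates, which serve for both directions of the proof.

Section~\ref{sec:loops} states the problem and introduces the
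coordinates. Section~\ref{sec:main} proves the theorem, and
Section~\ref{sec:concl} concludes.

\section{Identifying an isolated loop}\label{sec:loops}

\subsection{The network model}

The node signals $w$, the excitations $r$ and the measurements $y$
satisfy
\[
 w=G(z)w+Br,\qquad y=Cw .
\]
The matrices $B$ and $C$ select the set $\cB$ of excited nodes and the
set $\cC$ of measured nodes. The entries of $G$ are real rational
functions. The graph is known and has no self-loops, and $G_{ij}=0$
unless there is an edge from $j$ to $i$. As in \cite{HGB}, we require $G$
to be proper and
\[
 T=(I-G)^{-1}
\]
to be proper and stable. We call such a $G$ \emph{admissible}. The data
are the input-output matrix $M=CTB$, that is, the entries $T_{cb}$ with
$c\in\cC$ and $b\in\cB$.

A set of edges is \emph{identifiable at $G$} if every admissible
$\tilde G$ with the same data agrees with $G$ on those edges. It is
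\emph{generically identifiable} if, in every rational parametrization of
the graph, this holds at almost all admissible parameter values
\cite[Definition~1]{HGB}. In such a parametrization each edge has its own
gain, numerator and denominator, so an edge vanishes only on a set of
measure zero. Admissible parameters can have positive measure, as small
static gains show. It is therefore enough to prove that the conditions
below characterize identifiability at every admissible $G$ whose loop
edges are nonzero.

\subsection{Loop graphs and their coordinates}

Consider a loop $1\to2\to\dots\to n\to1$ with $n\ge2$, and write
$\cW=\{1,\dots,n\}$. Any of its nodes can be chosen as node $1$. A
\emph{loop matrix} is an $n\times n$ matrix whose entries are zero
except possibly for $G_{21},\dots,G_{n,n-1}$ and $G_{1n}$.

The loop may lie in a larger graph. It is \emph{isolated} if no other
loop passes through any of its nodes. As in the proof in \cite{MGB}, the
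EMP is placed on the loop: $\cB,\cC\subseteq\cW$.

An isolated loop has no chord, and no path leaves it and returns. List
first the outside nodes from which the loop can be reached, then $\cW$,
and then the other nodes. In this order $I-G$ is block triangular, so
the $\cW\times\cW$ block of $T$ is the inverse of the same block of
$I-G$. The data thus depend only on the loop matrix, and we may compute
as if the loop were the whole network.

Let $e_j$ be the $j$th unit vector, and put
\[
 u=Te_1,\qquad\text{that is,}\qquad u_i=T_{i1}.
\]
The symbol $[i<j]$ stands for $1$ if $i<j$ and for $0$ otherwise. The
next lemma is purely algebraic and does not assume admissibility.

\begin{lemma}\label{lem}
The map $G\mapsto u$ is a bijection from the loop matrices with $I-G$
invertible and $T_{n1}\ne0$ onto the vectors of $n$ nonzero rational
functions. Moreover,
\begin{gather}
 G_{i+1,i}=\frac{u_{i+1}}{u_i}\quad(i<n),\qquad
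 G_{1n}=\frac{u_1-1}{u_n},\label{eq:G}\\
 T_{ij}=\frac{u_i}{u_j}\,\bigl(u_1-[i<j]\bigr).\label{eq:T}
\end{gather}
\end{lemma}

\begin{proof}
The equation $(I-G)u=e_1$ reads
\begin{equation}\label{eq:net}
 u_{i+1}=G_{i+1,i}u_i\quad(i<n),\qquad u_1=1+G_{1n}u_n .
\end{equation}
If $u_n\neq0$, then no $u_i$ is zero and (\ref{eq:G}) follows.

Conversely, given nonzero $u_1,\dots,u_n$, define $G$ by (\ref{eq:G}),
so that $(I-G)u=e_1$. Fix $j$ and let
$v=(u_1,\dots,u_{j-1},0,\dots,0)^{\top}$. Then
$(I-G)v=u_1e_1-u_je_j$, both sides being zero if $j=1$. Hence
\[
 (I-G)(u_1u-v)=u_je_j .
\]
As $j$ is arbitrary, $I-G$ is invertible and its inverse is
(\ref{eq:T}), whose first column is $u$.
\end{proof}

The lemma applies whenever $T$ exists and all loop edges are nonzero.
Indeed, (\ref{eq:net}) excludes $u_1=0$, and then gives $u_n\ne0$ and
$u_1\ne1$.

\section{The identifiability conditions and their proof}\label{sec:main}

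\begin{theorem}[Mapurunga, Gevers and Bazanella \cite{MGB}]\label{thm}
Let $\cW$ be the node set of an isolated loop, and let
$\cB,\cC\subseteq\cW$. The loop is generically identifiable if and only
if $\cB\cup\cC=\cW$ and at least one of the following holds:
\begin{itemize}
\item[(i)] some node is both excited and measured;
\item[(ii)] at least two measured nodes have an excited node as their
successor on the loop.
\end{itemize}
The same conditions characterize identifiability at each admissible $G$
whose loop edges are nonzero.
\end{theorem}

\begin{proof}
Fix such a $G$. If some node is neither excited nor measured, call it
node $2$. In (\ref{eq:T}), $u_2$ occurs only in row $2$ and column $2$.
Doubling $u_2$ therefore changes $G_{21}$ and leaves the data unchanged.
The same change works if $\cB$ or $\cC$ is empty, since there are then no
data.

Assume from now on that $\cB\cup\cC=\cW$ and that both sets are nonempty.
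Some measured node has an excited successor: otherwise the successor of
each measured node would be measured and not excited, all the way round
the loop. Number the nodes so that $n\in\cC$ and $1\in\cB$.

\smallskip\noindent\emph{Proof of sufficiency.}
By (\ref{eq:T}), the first column and the last row of the data give
\begin{equation}\label{eq:data}
 u_c=T_{c1}\quad(c\in\cC),\qquad
 \frac{u_b}{u_1}=\frac{T_{n1}}{T_{nb}}\quad(b\in\cB).
\end{equation}
So $u$, and with it the loop, is known as soon as $u_1$ is known.
Under (i), $u_1=T_{ii}$ for a node $i\in\cB\cap\cC$. Under (ii), there
is a measured $c<n$ such that $b=c+1$ is excited, and
\begin{equation}\label{eq:cross}
 T_{cb}=u_c\cdot\frac{u_1}{u_b}\cdot\Bigl(1-\frac1{u_1}\Bigr).
\end{equation}
The first two factors are nonzero and known from (\ref{eq:data}), so
this gives $u_1$. Any $\tilde G$ with the same data has
$\tilde T_{n1}=T_{n1}\neq0$. It therefore obeys the same formulas and has
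the same loop.

\smallskip\noindent\emph{Proof of necessity.}
Suppose that (i) and (ii) both fail. Then $n$ is the only measured node
with an excited successor, so every measured $c<n$ has a measured
successor. Hence $\cC=\{k+1,\dots,n\}$ and $\cB=\{1,\dots,k\}$ for some
$1\le k<n$. By (\ref{eq:T}), the data are
\[
 T_{cb}=u_c\,\frac{u_1}{u_b},\qquad b\le k<c .
\]
Multiplying $u_1,\dots,u_k$ by a common factor $f\ne0,1$ leaves them
unchanged, and replaces $G_{k+1,k}$ by $G_{k+1,k}/f$.

\smallskip\noindent\emph{Admissibility.}
It remains to check that the two changes can be made within the
admissible networks. Doubling $u_2$ is achieved by rescaling the signal
$w_2$, which conjugates $G$ and $T$ by a constant diagonal matrix and so
preserves admissibility.

For the second change, take $f=1+\varepsilon u_1(u_1-1)$ with
$\varepsilon>0$ small. Then $f\ne1$, and $1/f$ is proper and stable
because $u_1=T_{11}$ is. By (\ref{eq:G}) and (\ref{eq:T}), the only
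nonzero entries of $\Delta=\tilde G-G$ are
\[
 \Delta_{k+1,k}=-\frac{\varepsilon(u_1-1)\,T_{k+1,k}}{f},\qquad
 \Delta_{1n}=\varepsilon u_1T_{1n}.
\]
They are proper and stable, and tend to zero with $\varepsilon$,
uniformly on $|z|\ge1$. For small $\varepsilon$, the matrix $I-T\Delta$
is thus invertible on $|z|\ge1$, including at infinity. Hence $\tilde G$
is proper and $\tilde T=(I-T\Delta)^{-1}T$ is proper and stable, for the
whole network.
\end{proof}

Both changes multiply edges by nonzero, proper and stable factors. In
the second change these are $1/f$ and $1+\varepsilon u_1^2$. The theorem
therefore also holds if all edges are required to be nonzero, stable or
strictly proper.

The other statements of the conditions in \cite{MGB} follow at once. We
count the empty set and the whole loop as sets of consecutive nodes.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm}, let every node be either excited or
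measured, but not both. The loop is generically identifiable if and only
if the excited nodes are not consecutive. This never happens for
$n\le3$. If $\cB=\{1,\dots,k\}$ with $1\le k<n$, exactly two loop edges
are not generically identifiable, namely $G_{k+1,k}$ and $G_{1n}$.
\end{corollary}

\begin{proof}
If both sets are nonempty, the measured nodes with an excited successor
correspond one to one to the maximal runs of excited nodes. So (ii) says
that there are at least two runs, which requires four nodes. In the last
case, (\ref{eq:data}) gives $u_{i+1}/u_i$ for every $i<n$ other than $k$,
while $\Delta$ changes the two remaining edges.
\end{proof}

We end with the role of the assumption $\cB,\cC\subseteq\cW$. Signals
outside the loop only add data, so they do not affect sufficiency. They
can affect necessity, so the theorem has to be read with this
assumption. For example, attach edges $s\to2$ and $1\to t$ to the loop
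$1\to2\to1$, excite $1$ and $s$, and measure $2$ and $t$. Neither (i) nor
(ii) holds. Yet, for nonzero edges,
\[
 G_{12}G_{21}=\frac{T_{21}T_{ts}}{T_{2s}T_{t1}},\qquad
 G_{21}=T_{21}(1-G_{12}G_{21}),
\]
and these equations determine the loop.

\section{Conclusions}\label{sec:concl}

We have reproved the characterization in \cite{MGB} of the EMPs on an
isolated loop that make it generically identifiable. One column of the
closed-loop matrix gives free coordinates for the loop. When there is at
least one excitation and one measurement, and every node is excited or
measured, the data leave at most one factor in these coordinates
undetermined. Either (i) or (ii) fixes that factor. If neither holds, it
can be varied without changing the data or losing stability.

\end{document}
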